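\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{An Unconditional Lower Bound of $n^{1.02}$ for the Simplex Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the simplex method needs at least $n^{1.02}$ pivots in the worst case on linear programs with $n$ constraints, whichever pivot rule is used.
The bound follows from a construction of pointed polyhedra with at most $n$ facets and graph diameter at least $n^{1.02}$.
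Hence the Hirsch bound fails by a \emph{polynomial} factor, both for the diameter of polyhedra and for monotone paths on bounded polytopes.
The published counterexamples exceed it by at most $25\%$.

The proof uses a recursive extended formulation in which $4^\ell$ polygonal parabolas have to be traversed $5^\ell$ times in total.
This formulation has shortcuts, but all of them pass through dominated points.
We remove these points by a projection and show that the projection has only polynomially many facets in terms of its dimension and the size of the polygons.
\end{abstract}

\section{Introduction}

A lower bound for the simplex method that covers all pivot rules has to be a statement about the linear program alone: every improving path from the starting vertex must be long.
Long paths are easy to produce, but bounds on the \emph{shortest} path have stayed close to the number $n$ of constraints, which is essentially what a polygon gives.
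In this paper, we separate the length of the shortest path from $n$ by a factor $n^{\Omega(1)}$.

Many individual pivot rules are known to take super-polynomial time, starting with the examples of Klee and Minty~\cite{KM72}; see~\cite{AZ99,DFH23,FHZ11}.
Bounds for all rules at once have recently been obtained for the active-set method, which extends the simplex method to nonlinear objectives.
Disser and Mosis~\cite{DM25} gave such a bound for polynomial objectives of high degree.
Bach, Disser, Huiberts, and Mosis~\cite{BDHM} then proved that $2^d-1$ iterations can be necessary in dimension $d$ for objectives $(x_1)^{1+\varepsilon}+c^\top x$, for every fixed $\varepsilon\in(0,1]$.
Their polytope projects onto a polygonal parabola, and the curvature of the objective makes all shortcuts non-improving.
They point to the linear case $\varepsilon=0$ as the real target.
Their argument cannot reach it, because their polytope is a combinatorial cube.

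For $\varepsilon=0$, we are facing Hirsch's question~\cite{Dantzig63} of how large the diameter of a $d$-dimensional polyhedron with $n$ facets can be.
Klee and Walkup~\cite{KW67} refuted the conjectured bound $n-d$ for unbounded polyhedra, and Todd~\cite{Todd80} refuted it for monotone paths on polytopes.
These examples yield lower bounds of about $5n/4$; see~\cite{KS10}.
Santos~\cite{Santos12} refuted the bound for undirected paths on polytopes, where the largest published factor is $21/20$~\cite{MSW15}.
He also observed that the known operations on counterexamples do not increase this factor.
Recent accounts still report only linear lower bounds~\cite{BX26,LGY26}.

\subsection*{Our results}

We prove a polynomially superlinear lower bound for the simplex method that holds for all pivot rules.

\begin{theorem}\label{thm:simplex}
For every sufficiently large $n$, there is a rational linear program over a polytope with at most $n$ facets, together with a starting vertex, on which the simplex method performs at least $n^{1.02}$ nondegenerate pivots under every pivot rule.
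\end{theorem}

The theorem needs no complexity assumption, and it covers rules with randomness, memory, and unlimited computing power.
It is a consequence of the following bound on undirected distances.

\begin{theorem}[see Theorem~\ref{thm:details}]\label{thm:diameter}
Let $\ell\ge1$, $d=4^{\ell+1}-2$, and $n\ge d^7$.
There is a pointed rational polyhedron of dimension $d$ with fewer than $n$ facets whose graph has diameter at least $d^{0.16}\,n/8$.
In particular, for every sufficiently large $n$, some pointed polyhedron with fewer than $n$ facets has diameter at least $n^{1.02}$.
\end{theorem}

Thus, neither the diameter of polyhedra nor the monotone diameter of polytopes admits a bound of the form $n^{1+o(1)}$.
This excludes, for instance, any pivot rule that always finishes within $n\cdot\operatorname{polylog}(n)$ pivots.
Our theorems do not refute the polynomial Hirsch conjecture.
Also, the polyhedra in Theorem~\ref{thm:diameter} are unbounded, while the feasible regions in Theorem~\ref{thm:simplex} are bounded.

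The proof turns the ratio $5/4$ into an operation that can be iterated.
The operation combines four copies of a structure in such a way that five traversals of a copy are needed, and its result can again serve as one of the copies.
As in~\cite{BDHM}, the steps are spent on polygonal parabolas, and the main task is to disable shortcuts in an extended formulation.
There, this is done by the objective.
Here, it is done by a projection, so the objective can be linear.

\subsection*{Further related work}

The diameter of a polyhedron is at most $n^{O(\log d)}$ by a theorem of Kalai and Kleitman~\cite{KK92}; see~\cite{Kalai92} for monotone paths and~\cite{LGY26} for a recent refinement.
Larman~\cite{Larman70} proved a bound of the form $2^{O(d)}n$, so the dimension has to grow in any superlinear construction.
The prismatoids of large width in~\cite{DGR25,MSW15} have fixed dimension and give linear bounds.

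Stronger lower bounds are known in other models.
Eisenbrand, H\"ahnle, Razborov, and Rothvo{\ss}~\cite{EHRR10} constructed abstract layered set families of almost quadratic length.
Black and Xue~\cite{BX26} gave polytopes on which all \emph{coherent} monotone paths are exponentially long.
Neither result bounds the length of arbitrary edge paths on a polyhedron from below.
If one may move along circuits instead of edges, then polynomially many steps suffice~\cite{Natura26}.

Several of our ingredients have predecessors.
The gain of five steps for four facets is the phenomenon found by Klee and Walkup.
Our selector in Section~\ref{sec:selector} is modeled on the layered family $\{12\},\{13,24\},\{14,23\},\{34\}$, which is of the kind studied in~\cite{EHRR10} and in the Polymath~3 project~\cite{Santos13}.
The passage from unbounded polyhedra to monotone paths in Lemma~\ref{lem:pivots} is a standard argument in the spirit of~\cite{Todd80}.

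\section{Simplex method and graph distance}

The \emph{graph} of a pointed polyhedron consists of its vertices and its bounded edges.
The \emph{distance} of two vertices is the smallest number of edges on a path between them.

The simplex method maximizes $c^\top x$ over a polyhedron, starting from a given vertex.
A \emph{degenerate} pivot changes the basis but not the vertex.
A \emph{nondegenerate} pivot follows an edge along which the objective increases.
The \emph{pivot rule} chooses among the available pivots, and we place no restriction on how it does so.

\begin{lemma}\label{lem:pivots}
Let $P$ be a pointed rational polyhedron with fewer than $n$ facets and with vertices $x^-,x^+$ at distance $D$.
There is a rational linear program over a polytope with at most $n$ facets on which the simplex method, started at $x^-$, performs at least $D$ nondegenerate pivots under every pivot rule.
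\end{lemma}

\begin{proof}
Choose a rational $c$ such that $x^+$ is the unique maximizer of $c^\top x$ over $P$.
Then $c^\top r<0$ for every nonzero recession direction $r$ of $P$.
Hence $Q=\{x\in P: c^\top x\ge c^\top x^- -1\}$ is a polytope.
On an improving path in $Q$ from $x^-$ to $x^+$, the additional inequality is never tight.
Such a path is therefore a path in the graph of $P$.
\end{proof}

\section{An unconditional lower bound for simplex}

A polygonal parabola with $N$ edges costs $N$ facets and takes about $N$ steps to traverse.
We want to charge for the same parabola several times.
Convexity works against this: a path that touches a facet at two different moments may as well stay on it in between.
We allow a path to wait on a facet in this way, and we charge it when it leaves.

Each parabola has a \emph{door}, that is, a prescribed position that depends on a time variable.
A path is \emph{engaged} with the parabola while it lies on one of its facets, and it can become engaged or disengaged only at the door.
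If the door moves while the path is engaged, the path has to catch up with the door before it can leave.
In Section~\ref{sec:selector}, we coordinate four parabolas during seven time windows.
In each window a set of doors moves, and the path is engaged with exactly one of the corresponding parabolas.
The doors move forward in six windows and backward in one, which forces five traversals.

The combined structure is again controlled by a door, so we can recurse (Section~\ref{sec:formulation}).
In the resulting extended formulation, a path can cheat by leaving a substructure away from its door.
This is only possible at dominated points, which we eliminate in Section~\ref{sec:projection}.
We count the remaining steps in Section~\ref{sec:count}.

\subsection{A selector with seven windows}\label{sec:selector}

For $t\in\R$, let $K(t)$ be the set of all $s\in\R^4$ that satisfy $s\ge0$ and
\begin{equation}\label{eq:selector}
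\begin{aligned}
s_1+s_2&\ge 20+t, & s_3+s_4&\ge 20-t,\\
s_1+s_3,\ \ s_2+s_4&\ge (2+t)/4, & s_1+s_4,\ \ s_2+s_3&\ge (2-t)/4,\\
s_1+10s_3,\ \ s_2+10s_4&\ge 4(t-1), &\qquad 10s_1+s_4,\ \ 10s_2+s_3&\ge -4(t+1),\\
s_1,\ \ s_2&\ge 10(t-11), & s_3,\ \ s_4&\ge -10(t+11).
\end{aligned}
\end{equation}
Including $s\ge 0$, these are $18$ inequalities.
Each has the form $w^\top s\ge\gamma+\kappa t$ with $w\ge0$, $\|w\|_1\ge1$, and $|\kappa|\le10$.
The system is invariant under replacing $t$ by $-t$ and permuting the indices cyclically by $1\to3\to2\to4\to1$.

We fix seven \emph{windows} $W_j\subseteq\R$ and \emph{classes} $C_j\subseteq\{1,2,3,4\}$:
\[
\begin{array}{c|ccccccc}
j&1&2&3&4&5&6&7\\\hline
W_j&[-23,-22]&[-21,-20]&[-11,-10]&[-1,1]&[10,11]&[20,21]&[22,23]\\
C_j&\{1\}&\{2\}&\{3,4\}&\{1,2,3,4\}&\{1,2\}&\{3\}&\{4\}
\end{array}
\]
Given $s\in\R^4$, we call an index $i$ \emph{low} if $s_i\le1/10$.
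The next lemma is a robust way of saying that, during a window, every vertex of $K(t)$ selects exactly one member of the class.

\begin{lemma}\label{lem:selector}
Let $t\in W_j$ and $s\in K(t)$.
\begin{enumerate}
\item At most one index in $C_j$ is low.
\item If $s_i>0$ for all $i\in C_j$, then there is $z\in\R^4\setminus\{0\}$ with $s\pm z\in K(t)$ such that $z_i=0$ for all low indices $i\notin C_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, it suffices to treat $j\le4$.
We may ignore inequalities in~\eqref{eq:selector} with a nonpositive right-hand side, since they follow from $s\ge0$.

\emph{Windows $1$ and $2$.}
For $t\le-20$, the inequalities $s_3,s_4\ge-10(t+11)$ and $s\ge0$ imply all the others.
Statement (i) is trivial.
For (ii), take a small multiple of the unit vector $e_j$.

\emph{Window $3$.}
Here $-4(t+1)/10>(2-t)/4$, so the second line of~\eqref{eq:selector} is redundant.
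Thus $K(t)$ is described by $s\ge0$ and
\begin{equation}\label{eq:window3}
s_1+s_2\ge20+t,\qquad s_3+s_4\ge20-t,\qquad 10s_1+s_4,\ \ 10s_2+s_3\ge-4(t+1).
\end{equation}
The second inequality gives (i).
For (ii), suppose first that index $1$ is low.
Then $s_4\ge-4(t+1)-1>20-t$ and $10s_2\ge89>-4(t+1)$.
Hence no tight inequality involves $s_3$, and we take a small multiple of $e_3$.
If index $2$ is low, we use $e_4$ in the same way.
Otherwise, $s>0$.
The last two inequalities of~\eqref{eq:window3} cannot both be tight, because
\[
(10s_1+s_4)+(10s_2+s_3)\ge10(20+t)+(20-t)\ge121>80\ge-8(t+1).
\]
So at most three inequalities are tight, and we take a short nonzero vector that is orthogonal to their normals.

\emph{Window $4$.}
Only $s\ge0$ and the first two lines of~\eqref{eq:selector} remain.
Any two coordinates sum to at least $1/4$, which gives (i).
For (ii), consider the graph on $\{1,2,3,4\}$ whose edges are the tight inequalities.
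Up to symmetry, a triangle in this graph is $\{1,2,3\}$, and it would give
\[
19\le s_1+s_2\le(s_1+s_3)+(s_2+s_3)=1.
\]
Hence the graph is bipartite.
Let $z$ be a small multiple of a proper $\pm1$ coloring.
\end{proof}

We now define the doors. Let $R=24$.
For $i\in\{1,2,3,4\}$, let $\sigma_i\colon\R\to[-R,R]$ be the continuous function that equals $-R$ for $t\le-23$ and is constant except on the windows $W_j$ with $i\in C_j$.
On such a window, it moves linearly from $-R$ to $R$ if $j\ne4$, and from $R$ to $-R$ if $j=4$.
This is consistent, since every index belongs to $C_4$, to exactly one earlier class, and to exactly one later class.
All members of $C_j$ have the same door function on $W_j$.

The doors are neither convex nor concave, and we compensate for this with concave \emph{depth} functions.
Let $B$ be the set of the $14$ endpoints of the windows, and let
\[
\theta(t)=1+25\Bigl(322-\sum_{\tau\in B}|t-\tau|\Bigr).
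\]
Then $\theta(\pm23)=1$, so $\theta\ge1$ on all windows, and $\theta(\pm R)=-349$.
Let $o_i$ be equal to $2$ on $W_j$ if $i\in C_j$ and equal to $0$ on $W_j$ otherwise.
Extend $o_i$ linearly between the windows and as a constant beyond them.
Set $\theta_i=\theta+o_i$.

At every $\tau\in B$, the slope of $-\theta$ increases by $50$, while the slope of $\pm\sigma_i-o_i$ changes by at most $48+2$.
Therefore
\begin{equation}\label{eq:convex}
-\theta_i+\sigma_i\ \text{ and }\ -\theta_i-\sigma_i\ \text{ are convex and piecewise linear, with all breakpoints in }B.
\end{equation}
Finally, we fix positive integers $\Theta$, $L$, and $M$.
Let $\Theta$ be an upper bound on all $\theta_i$, let $L=10(\Theta+1)$, and let $M\ge10L$ exceed the absolute values of all slopes of the functions in~\eqref{eq:convex}.

\subsection{An extended formulation that reuses parabolas}\label{sec:formulation}

Fix integers $\ell,N\ge1$, and consider the complete $4$-ary tree of height $\ell$ with root $\rho$.
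The children of an inner node $v$ are denoted by $v1,\dots,v4$.
Every node $v$ has two coordinates $a_v,b_v$, and every node $v\ne\rho$ has a third coordinate $h_v$.
The dimension is thus $d=4^{\ell+1}-2$.
We call
\[
t_v=\frac{a_v-b_v}{2}\qquad\text{and}\qquad\eta_v=\frac{a_v+b_v}{2}
\]
the \emph{time} and the \emph{elevation} of $v$.

Every node has a \emph{floor} $g_v\colon\R\to\R$.
For inner nodes, $g_v=0$.
For leaves, divide $[-R,R]$ into $N$ equal intervals, and let $\pi_k$ be the tangent to the parabola $t\mapsto t^2/(2R^2)$ at the midpoint of the $k$th interval.
Set
\[
g_v(t)=\max_{1\le k\le N}\bigl(\pi_k(t)+\varepsilon_{v,k}\bigr),
\]
where the rational perturbations $\varepsilon_{v,k}$ will be chosen generically in Section~\ref{sec:count}.
Let $\clip(t)$ be the point of $[-R,R]$ nearest to $t$.
If the perturbations are small enough, then the following hold.
\begin{itemize}
\item All slopes of $g_v$ lie in $(-1,1)$, and $|g_v|<1$ on $[-R,R]$.
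\item For each $k$, the function $\clip$ varies by at most $3R/N$ on the interval where the $k$th term attains the maximum.
\end{itemize}

Every node receives from its parent a \emph{door} $\delta_v\in[-R,R]$ and a \emph{demand} $y_v$.
For the root, $\delta_\rho=0$ and $y_\rho=-R$.
For an inner node $v$ and $i\in\{1,2,3,4\}$, we define
\[
\delta_{vi}=\sigma_i(t_v),\qquad y_{vi}=h_{vi}+M\eta_v-\theta_i(t_v),\qquad s_{v,i}=\frac{h_{vi}-M\eta_v}{L},
\]
so that
\begin{equation}\label{eq:demand}
y_{vi}=Ls_{v,i}+2M\eta_v-\theta_i(t_v).
\end{equation}
Let $E\subseteq\R^d$ be the set defined by
\begin{align}
a_v\ge y_v+\delta_v,\quad b_v&\ge y_v-\delta_v&&\text{for every node }v,\label{eq:E1}\\
\eta_v&\ge g_v(t_v)&&\text{for every node }v,\label{eq:E2}\\
s_v=(s_{v,1},\dots,s_{v,4})&\in K(t_v)&&\text{for every inner node }v.\label{eq:E3}
\end{align}
Note that~\eqref{eq:E1} is equivalent to $\eta_v\ge y_v+|t_v-\delta_v|$.
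We refer to the $4^\ell N$ linear inequalities $\eta_v\ge\pi_k(t_v)+\varepsilon_{v,k}$ that make up~\eqref{eq:E2} at the leaves as the \emph{parabola inequalities}.

\begin{lemma}\label{lem:monotone}
The set $E$ is a full-dimensional rational polyhedron on which all coordinates are bounded from below.
For every inner node $v$, the following hold.
\begin{enumerate}
\item For $\lambda,\mu\ge0$, the expression $\lambda(y_{vi}+\delta_{vi})+\mu(y_{vi}-\delta_{vi})$ is a maximum of at most $15$ affine functions of $a_v,b_v,h_{vi}$, each with nonnegative coefficients on $a_v$ and $b_v$.
\item Each of the $18$ inequalities in~\eqref{eq:E3} has the form $\lambda a_v+\mu b_v\le z$, where $\lambda,\mu\ge0$ and $z$ is an affine function of $h_{v1},\dots,h_{v4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
An expression $M'\eta_v+\kappa t_v$ has nonnegative coefficients on $a_v$ and $b_v$ whenever $M'\ge|\kappa|$.
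Together with~\eqref{eq:convex}, $|B|=14$, and the choice of $M$, this gives (i).
The inequality $w^\top s_v\ge\gamma+\kappa t_v$ reads
\[
M\|w\|_1\eta_v+L\kappa t_v\le\sum_iw_ih_{vi}-L\gamma,
\]
which gives (ii) because $M\ge10L$.
In particular, $E$ is a polyhedron.

We can satisfy all inequalities strictly by choosing the coordinates from the root downward, first $h_v$ and then $a_v=b_v$, each sufficiently large.
So $E$ is full-dimensional.
Finally, $\eta_v\ge0$ and $s_v\ge0$ at inner nodes.
This implies that all $h$-coordinates are nonnegative, and then~\eqref{eq:E1} bounds all other coordinates from below by $-R-\Theta$.
\end{proof}

We will only need to understand the undominated part of $E$.

\begin{definition}
A point of $E$ is \emph{reduced} if no single coordinate $a_v$ or $b_v$ can be decreased without leaving $E$.
At a reduced point, a node $v$ is \emph{lifted} if $\eta_v>g_v(t_v)$.
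It is \emph{loose} if $v$ and all its descendants are lifted, and it is \emph{engaged} otherwise.
\end{definition}

\begin{lemma}\label{lem:reduced}
The following hold at every reduced point.
\begin{enumerate}
\item A node $v$ is lifted if and only if $y_v>g_v(\delta_v)$. In this case, $t_v=\delta_v$ and $\eta_v=y_v$. In particular, the root is not lifted.
\item If $y_v\ge1$, then $v$ is loose. If $v$ is loose, then $y_v>-1$.
\item If the child $vi$ is engaged, then index $i$ is low in $s_v$.
\item If $v\ne\rho$ is loose, then there is a vector $r^v\in\R^d$ with the following properties. It is supported on the subtree of $v$, it has $h_v$-coordinate $1$, and it changes no time. A sufficiently short step along $\pm r^v$ preserves all constraints, except possibly~\eqref{eq:E3} for the parent of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:monotone}, decreasing $a_v$ or $b_v$ can only violate~\eqref{eq:E1} or~\eqref{eq:E2} for $v$ itself.
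If $v$ is lifted, both inequalities in~\eqref{eq:E1} must therefore be tight.
This means $(t_v,\eta_v)=(\delta_v,y_v)$, and hence $y_v>g_v(\delta_v)$.
If $v$ is not lifted, then $y_v\le g_v(t_v)-|t_v-\delta_v|\le g_v(\delta_v)$, since $g_v$ is $1$-Lipschitz.

(ii) Recall that $|g_v(\delta_v)|<1$.
The second claim follows from (i).
If $y_v\ge1$, then $v$ is lifted with $\eta_v\ge1$.
By~\eqref{eq:demand}, its children have demand at least $2M-\Theta\ge1$, and the first claim follows by induction.

(iii) By (ii), we have $y_{vi}<1$.
Hence~\eqref{eq:demand} gives $Ls_{v,i}<1+\Theta=L/10$.

(iv) Let $r^v$ increase $h_v$, $a_v$, and $b_v$ by $1$.
For every node $w$ that lies $k\ge1$ levels below $v$, let it increase $a_w$ and $b_w$ by $(2M)^k$, and $h_w$ by $M(2M)^{k-1}$.
All times and doors are unchanged, and so is $s_w$ for every inner node $w$ of the subtree.
At each node of the subtree, demand and elevation change by the same amount.
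Hence~\eqref{eq:E1} and~\eqref{eq:E3} are preserved in the subtree, and~\eqref{eq:E2} is strict there because $v$ is loose.
The only other constraint affected is~\eqref{eq:E3} for the parent.
\end{proof}

A \emph{reduced edge} is a bounded edge of $E$ all of whose points are reduced.
The set of tight inequalities is constant on the relative interior of an edge.
Hence the set of engaged nodes is constant on the relative interior of a reduced edge.

\begin{lemma}\label{lem:one}
Let $x$ lie in the relative interior of a reduced edge along which at least one time is not constant.
If $v$ is an engaged inner node with $t_v\in W_j$ at $x$, then exactly one child $vi$ with $i\in C_j$ is engaged.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reduced}(iii) and Lemma~\ref{lem:selector}(i), at most one of these children is engaged.
Suppose that all of them are loose.

We first show that $s_{v,i}>0$ for all $i\in C_j$.
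If $s_{v,i}=0$ for some $i\in C_j$, then Lemma~\ref{lem:reduced}(ii) and~\eqref{eq:demand} give
\[
-1<y_{vi}=2M\eta_v-\theta(t_v)-2.
\]
Since $\theta(t_v)\ge1$, we get $\eta_v>0$, so $v$ is lifted.
Moreover, for $i'\notin C_j$ we have $o_{i'}(t_v)=0$, and hence $y_{vi'}\ge2M\eta_v-\theta(t_v)>1$.
So all four children are loose.
Then $v$ is loose, a contradiction.

Thus Lemma~\ref{lem:selector}(ii) applies to $s_v$ and yields a vector $z\ne0$.
Every engaged child has a low index outside $C_j$, so $z$ is supported on loose children.
Let
\[
r=L\sum_{i:\,z_i\ne0}z_i\,r^{vi}.
\]
This vector is nonzero, changes no time, and changes $s_v$ by $z$.
By Lemma~\ref{lem:reduced}(iv), the points $x\pm\xi r$ lie in $E$ for small $\xi>0$.
Hence $r$ is parallel to the edge, and all times are constant along the edge.
This contradicts the assumption.
\end{proof}

We now define a potential that measures progress.
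We construct continuous piecewise linear functions $F_k,\psi_k\colon\R\to\R$, starting from $F_0=\clip$.
For $k\ge1$, let $\psi_k$ vanish for $t\le-23$, be constant on each interval outside the windows, and be such that
\begin{equation}\label{eq:psi}
\psi_k-(|C_j|-1)\,F_{k-1}\circ\sigma_i\quad\text{is constant on }W_j\text{, where }i\in C_j.
\end{equation}
The choice of $i\in C_j$ is irrelevant here. Set
\[
F_k=\sum_{i=1}^4F_{k-1}\circ\sigma_i-\psi_k .
\]
Then $F_k$ is constant outside the windows, and on $W_j$ it differs by a constant from $F_{k-1}\circ\sigma_i$ for $i\in C_j$.
The doors move forward in six windows and backward in one, so
\begin{equation}\label{eq:five}
F_k(R)-F_k(-R)=5\bigl(F_{k-1}(R)-F_{k-1}(-R)\bigr)=2R\cdot5^k.
\end{equation}

Define $\Phi_v=\clip(t_v)$ for a leaf $v$, and
\[
\Phi_v=\sum_{i=1}^4\Phi_{vi}-\psi_k(t_v)
\]
for a node $v$ of height $k\ge1$.
Our potential is $\Phi=\Phi_\rho$, a continuous piecewise linear function on $\R^d$.
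By Lemma~\ref{lem:reduced}(i) and induction on $k$, at every reduced point we have
\begin{equation}\label{eq:loose}
\Phi_v=F_k(\delta_v)\qquad\text{for every loose node $v$ of height $k$.}
\end{equation}
The next lemma shows that the potential changes only through movement along the parabolas.

\begin{lemma}\label{lem:potential}
Let $[x,x']$ be a reduced edge, and let $V$ be the set of leaves that are engaged on its relative interior.
Then
\[
\Phi(x')-\Phi(x)=\sum_{v\in V}\bigl(\clip(t_v(x'))-\clip(t_v(x))\bigr).
\]
\end{lemma}

\begin{proof}
If all times are constant along the edge, both sides vanish.
Otherwise, parametrize the edge linearly and denote derivatives by a dot.
They exist at all but finitely many points.

Let $v$ be an engaged node of height $k\ge1$.
By~\eqref{eq:loose}, on the relative interior of the edge we have
\[
\Phi_v=\sum_{vi\text{ engaged}}\Phi_{vi}+H(t_v),\qquad\text{where}\quad H=\sum_{vi\text{ loose}}F_{k-1}\circ\sigma_i-\psi_k.
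\]
Outside the windows, $H$ is locally constant.
Suppose that $t_v\in W_j$ at some point of the relative interior.
By Lemma~\ref{lem:one}, exactly $|C_j|-1$ members of $C_j$ are loose.
The doors of the non-members are constant on $W_j$.
So~\eqref{eq:psi} shows that $H$ is constant on $W_j$.
It follows that $H(t_v)$ is constant along the edge, and hence
\[
\dot\Phi_v=\sum_{vi\text{ engaged}}\dot\Phi_{vi}.
\]

The root is engaged, and so is every ancestor of an engaged leaf.
Applying the last identity from the root downward gives $\dot\Phi=\sum_{v\in V}\dot\Phi_v$.
Integrating proves the lemma.
\end{proof}

\subsection{Projecting out the shortcuts}\label{sec:projection}

Let $E_0$ be defined like $E$, but without the parabola inequalities.
Let $\Gamma$ be the cone generated by the unit vectors of all coordinates $a_v$ and $b_v$, and set
\[
P=E+\Gamma,\qquad P_0=E_0+\Gamma.
\]
Thus $P$ is a linear image of $E\times\Gamma$.
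By Lemma~\ref{lem:monotone}, it is a pointed rational polyhedron of dimension $d$.
The polyhedron $P_0$ depends neither on $N$ nor on the perturbations.

\begin{lemma}\label{lem:P}
\begin{enumerate}
\item Every bounded face of $P$ is a face of $E$ that consists of reduced points.
\item $P$ is the set of points of $P_0$ that satisfy the parabola inequalities.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A bounded face is the set of minimizers over $P$ of some linear function.
This function is positive on the generators of $\Gamma$, since otherwise the minimum would not exist or the face would be unbounded.
Hence its minimizers over $P$ and over $E$ coincide, and they are reduced.

(ii) The parabola inequalities have positive coefficients on $a_v$ and $b_v$, so they are valid for $P$.
Conversely, let $x\in P_0$ satisfy them, and write $x\in x'+\Gamma$ with $x'\in E_0$.
Raise the coordinates $a_v,b_v$ of all leaves in $x'$ to their values in $x$.
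In $E_0$, these coordinates occur only on the left-hand sides of~\eqref{eq:E1}.
Hence the new point lies in $E$, and $x\in E+\Gamma$.
\end{proof}

In general, a projection can square the number of inequalities with each eliminated variable.
Here, we have to eliminate one pair of variables per node.
The next lemma shows that the squared part does not involve the variables that remain to be eliminated.
We write $\alpha^+=\max\{\alpha,0\}$.

\begin{lemma}\label{lem:elimination}
Let $\lambda_j,\mu_j\ge0$ and $z_j\in\R$ for $j=1,\dots,m$, and let $p,q\in\R$.
The system
\[
a\ge p,\qquad b\ge q,\qquad a+b\ge0,\qquad \lambda_ja+\mu_jb\le z_j\quad(j=1,\dots,m)
\]
has a solution $(a,b)$ if and only if
\begin{align}
\lambda_jp+\mu_jq&\le z_j&&\text{for all }j,\label{eq:fm1}\\
(\lambda_j-\mu_j)^+p+(\mu_j-\lambda_j)^+q&\le z_j&&\text{for all }j,\label{eq:fm2}\\
\frac{z_j}{\lambda_j-\mu_j}+\frac{z_k}{\mu_k-\lambda_k}&\ge0&&\text{whenever }\lambda_j>\mu_j\text{ and }\lambda_k<\mu_k.\label{eq:fm3}
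\end{align}
\end{lemma}

\begin{proof}
Let $(a,b)$ be a solution.
Then~\eqref{eq:fm1} is immediate.
Subtracting $\min\{\lambda_j,\mu_j\}(a+b)\ge0$ from the left-hand side of the $j$th inequality gives
\[
(\lambda_j-\mu_j)^+a+(\mu_j-\lambda_j)^+b\le z_j.
\]
This implies~\eqref{eq:fm2}, and together with $a+b\ge0$ it implies~\eqref{eq:fm3}.

Conversely, if $p+q\ge0$, then $(p,q)$ is a solution by~\eqref{eq:fm1}.
If $p+q<0$, we look for a solution $(\tau,-\tau)$.
The inequalities with $\lambda_j=\mu_j$ hold by~\eqref{eq:fm2}.
The others give the lower bounds $p$ and $-z_k/(\mu_k-\lambda_k)$ on $\tau$, and the upper bounds $-q$ and $z_j/(\lambda_j-\mu_j)$.
By $p<-q$, \eqref{eq:fm2}, and~\eqref{eq:fm3}, no lower bound exceeds an upper bound.
\end{proof}

\begin{lemma}\label{lem:facets}
The polyhedron $P_0$ has at most $2\cdot120^{2\ell}$ facets.
\end{lemma}

\begin{proof}
For a node $v$, let $X$ denote the vector of all coordinates in the subtree of $v$ except $h_v$.
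Let $G_v$ be the set of triples $(p,q,X)$ with the following property.
After decreasing some $a$- and $b$-coordinates of $X$, all constraints of $E_0$ that belong to nodes of the subtree hold, where $p$ and $q$ replace the right-hand sides of~\eqref{eq:E1} for $v$.
Then $P_0=\{X:(-R,-R,X)\in G_\rho\}$.

We show by induction on the height $k$ of $v$ that $G_v$ is described by
\begin{itemize}
\item at most $m_k=3\cdot120^k-1$ \emph{input inequalities} $\lambda p+\mu q\le z(X)$, with $\lambda,\mu\ge0$ and $z$ affine, and
\item at most $120^{2k}$ further inequalities that do not involve $p$ or $q$.
\end{itemize}
For a leaf, the description is $p\le a_v$ and $q\le b_v$.

Let $k\ge1$.
We have $(p,q,X)\in G_v$ if and only if there are $a\ge p$ and $b\ge q$ with $a+b\ge0$ that satisfy the following three conditions.
In the last two, $(a,b)$ is used in place of $(a_v,b_v)$, and $X_i$ is the part of $X$ that belongs to $vi$.
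\begin{enumerate}
\item $a\le a_v$ and $b\le b_v$.
\item The $18$ inequalities~\eqref{eq:E3} hold for $v$.
\item $(y_{vi}+\delta_{vi},\,y_{vi}-\delta_{vi},\,X_i)\in G_{vi}$ for $i=1,\dots,4$.
\end{enumerate}
By Lemma~\ref{lem:monotone}, each input inequality of a child turns into at most $15$ inequalities of the form $\lambda a+\mu b\le z(X)$ with $\lambda,\mu\ge0$.
The inequalities in (i) and (ii) have this form as well.
In total, there are
\[
m\le 20+60\,m_{k-1}=\tfrac32\cdot120^k-40
\]
such inequalities.
The further inequalities of the children do not involve $a$ or $b$.

Now apply Lemma~\ref{lem:elimination}.
The conditions~\eqref{eq:fm1} and~\eqref{eq:fm2} give $2m\le m_k$ input inequalities.
The conditions~\eqref{eq:fm3} give at most $m^2/4$ inequalities without $p$ and $q$.
Together with those of the children, there are at most
\[
\tfrac{9}{16}\cdot120^{2k}+4\cdot120^{2k-2}\le120^{2k}
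\]
further inequalities.
This completes the induction, and $m_\ell+120^{2\ell}\le2\cdot120^{2\ell}$.
\end{proof}

\subsection{Simplex on the projection}\label{sec:count}

We now fix the perturbations $\varepsilon_{v,k}$.
We require that, for every face $G$ of $P_0$ and every set $S$ of parabola inequalities, the set
\begin{equation}\label{eq:generic}
\{x\in\aff G:\text{all inequalities in $S$ are tight at }x\}
\end{equation}
is empty or has dimension $\dim G-|S|$.
This holds automatically if the normals of $S$ are linearly independent on the direction space of $\aff G$.
If they are dependent, the set~\eqref{eq:generic} is empty unless the perturbations satisfy a nontrivial linear equation.
So we only need to avoid finitely many hyperplanes, and arbitrarily small rational perturbations will do.

\begin{lemma}\label{lem:generic}
At an endpoint of a bounded edge of $P$, at most one parabola inequality is tight that is not tight along the entire edge.
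\end{lemma}

\begin{proof}
Let $S$ be the set of parabola inequalities that are tight along the edge, and let $G$ be the smallest face of $P_0$ containing the edge.
By Lemma~\ref{lem:P}(ii), the set~\eqref{eq:generic} is the affine hull of the edge, so $\dim G=|S|+1$.
Let $S'\supseteq S$ be the set of parabola inequalities that are tight at an endpoint.
The set~\eqref{eq:generic} for $G$ and $S'$ is nonempty, so $|S'|\le\dim G=|S|+1$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:details}
For all $\ell,N\ge1$, the polyhedron $P\subseteq\R^{4^{\ell+1}-2}$ has at most $2\cdot120^{2\ell}+4^\ell N$ facets, and it has two vertices at distance at least $\frac23\cdot5^\ell N$.
\end{theorem}

\begin{proof}
The bound on the number of facets follows from Lemmas~\ref{lem:P}(ii) and~\ref{lem:facets}.

\emph{The two vertices.}
The inequality $a_\rho\ge-R$ is valid for $P$.
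It is attained, because $(a_\rho,b_\rho)=(-R,R)$ can be completed to a point of $E$ as in the proof of Lemma~\ref{lem:monotone}.
Let $x^-$ be a vertex of the corresponding face.
By Lemma~\ref{lem:P}(i), it is reduced.
Since the root is not lifted, $\eta_\rho=0$ and thus $t_\rho=-R$ at $x^-$.
By~\eqref{eq:demand}, the children of the root have demand at least $-\theta_i(-R)\ge347$, so they are loose.
Hence no parabola inequality is tight at $x^-$, and~\eqref{eq:loose} gives $\Phi(x^-)=F_\ell(-R)$.
In the same way, a vertex $x^+$ with $b_\rho=-R$ has $t_\rho=R$ and $\Phi(x^+)=F_\ell(R)$.
By~\eqref{eq:five},
\[
\Phi(x^+)-\Phi(x^-)=2R\cdot5^\ell.
\]

\emph{Counting steps.}
Consider a path $x^-=x^0,x^1,\dots,x^D=x^+$ in the graph of $P$.
By Lemma~\ref{lem:P}(i), all its edges are reduced edges of $E$.
A \emph{visit} to a parabola inequality is a maximal sequence of consecutive vertices of the path at which this inequality is tight.
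No visit begins at $x^0$.
By Lemma~\ref{lem:generic}, at most one visit begins at each later vertex.
So there are at most $D$ visits in total.

A leaf $v$ is engaged on the relative interior of an edge if and only if one of its parabola inequalities is tight along the edge.
If two of them are tight, then $t_v$ is constant along the edge.
Summing Lemma~\ref{lem:potential} over the path therefore expresses $\Phi(x^+)-\Phi(x^-)$ as a sum over all visits.
A visit to an inequality of the leaf $v$ contributes the net change of $\clip(t_v)$ during that visit.
Throughout the visit, the same term attains the maximum in $g_v(t_v)$, so the contribution is at most $3R/N$.
We obtain
\[
2R\cdot5^\ell\le D\cdot\frac{3R}{N},
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:simplex} and~\ref{thm:diameter}]
Let $d=4^{\ell+1}-2$ and $n\ge d^7$.
Since $d\ge2\cdot4^\ell$ and $4^7>120^2$, we have $n\ge128\cdot120^{2\ell}$.
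Choose $N=\lfloor n/(2\cdot4^\ell)\rfloor\ge n/4^{\ell+1}$.
By Theorem~\ref{thm:details}, the polyhedron $P$ has at most $n/64+n/2<n$ facets.
Its diameter is at least
\[
\frac23\cdot5^\ell\cdot\frac{n}{4^{\ell+1}}=\frac{2}{15}\Bigl(\frac54\Bigr)^{\ell+1}n\ge\frac18\,d^{0.16}\,n,
\]
where we use $\log_4(5/4)>0.16$ and $4^{\ell+1}>d$.

For large $n$, take the largest $\ell$ with $d^7\le n$.
The next admissible dimension is $4d+6\le5d$, so $d>n^{1/7}/5$.
Since $0.16/7>0.022$, the diameter is $\Omega(n^{1.022})$, which exceeds $n^{1.02}$ for all sufficiently large $n$.
This proves Theorem~\ref{thm:diameter}.
Theorem~\ref{thm:simplex} now follows from Lemma~\ref{lem:pivots}.
\end{proof}

\section{Future research}

We have not optimized the exponent.
Most of the loss occurs in Lemma~\ref{lem:facets}.
If the number of facets of $P_0$ could be reduced to $O(4^\ell)$, the exponent would become $\log_45>1.16$.
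Going substantially further would require a selector with a better ratio between forced traversals and children.
A super-polynomial bound would, in addition, require facets other than the parabola inequalities to be reused.

Our polyhedra are unbounded in an essential way.
The proof of Lemma~\ref{lem:one} uses that nothing stops a loose node from rising.
A facet that cuts off the unbounded edges creates vertices at which no member of the current class is engaged.
Improving paths never reach these vertices in Lemma~\ref{lem:pivots}, but undirected paths can.

\begin{question}
Is there a constant $c>0$ such that bounded polytopes with $n$ facets can have undirected diameter $n^{1+c}$ for arbitrarily large $n$?
\end{question}

\begin{thebibliography}{99}\small

\bibitem{AZ99} N.~Amenta and G.~M. Ziegler, Deformed products and maximal shadows of polytopes, \emph{Contemp. Math.} 223 (1999), 57--90.

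\bibitem{BDHM} E.~Bach, Y.~Disser, S.~Huiberts, and N.~Mosis, An unconditional lower bound for the active-set method in almost-linear programming, arXiv preprint. Preliminary version in \emph{Proc. SODA 2026}, 314--327.

\bibitem{BX26} A.~E. Black and L.~Xue, Any proof of polynomial Hirsch must be completely incoherent, arXiv:2607.11628, 2026.

\bibitem{Dantzig63} G.~B. Dantzig, \emph{Linear Programming and Extensions}, Princeton University Press, 1963.

\bibitem{DGR25} A.~Davies, P.~Gupta, S.~Racani\`ere, G.~Swirszcz, A.~Z. Wagner, T.~Weber, and G.~Williamson, Drums of high width, arXiv:2503.09919, 2025.

\bibitem{DFH23} Y.~Disser, O.~Friedmann, and A.~V. Hopp, An exponential lower bound for Zadeh's pivot rule, \emph{Math. Program.} 199 (2023), 865--936.

\bibitem{DM25} Y.~Disser and N.~Mosis, An unconditional lower bound for the active-set method on the hypercube, \emph{Proc. IPCO 2025}, 213--227.

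\bibitem{EHRR10} F.~Eisenbrand, N.~H\"ahnle, A.~Razborov, and T.~Rothvo{\ss}, Diameter of polyhedra: limits of abstraction, \emph{Math. Oper. Res.} 35 (2010), 786--794.

\bibitem{FHZ11} O.~Friedmann, T.~D. Hansen, and U.~Zwick, Subexponential lower bounds for randomized pivoting rules for the simplex algorithm, \emph{Proc. STOC 2011}, 283--292.

\bibitem{Kalai92} G.~Kalai, Upper bounds for the diameter and height of graphs of convex polyhedra, \emph{Discrete Comput. Geom.} 8 (1992), 363--372.

\bibitem{KK92} G.~Kalai and D.~J. Kleitman, A quasi-polynomial bound for the diameter of graphs of polyhedra, \emph{Bull. Amer. Math. Soc.} 26 (1992), 315--316.

\bibitem{KS10} E.~D. Kim and F.~Santos, An update on the Hirsch conjecture, \emph{Jahresber. Dtsch. Math.-Ver.} 112 (2010), 73--98.

\bibitem{KM72} V.~Klee and G.~J. Minty, How good is the simplex algorithm?, in \emph{Inequalities III}, Academic Press, 1972, 159--175.

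\bibitem{KW67} V.~Klee and D.~W. Walkup, The $d$-step conjecture for polyhedra of dimension $d<6$, \emph{Acta Math.} 117 (1967), 53--78.

\bibitem{Larman70} D.~G. Larman, Paths on polytopes, \emph{Proc. London Math. Soc.} 20 (1970), 161--178.

\bibitem{LGY26} T.~Liu, D.~Ge, and Y.~Ye, A curved-path refinement of the Kalai--Kleitman diameter bound, arXiv:2609.33434, 2026.

\bibitem{MSW15} B.~Matschke, F.~Santos, and C.~Weibel, The width of five-dimensional prismatoids, \emph{Proc. London Math. Soc.} 110 (2015), 647--672.

\bibitem{Natura26} B.~Natura, Circuit diameter of polyhedra is strongly polynomial, arXiv:2602.06958, 2026.

\bibitem{Santos12} F.~Santos, A counterexample to the Hirsch conjecture, \emph{Ann. of Math.} 176 (2012), 383--412.

\bibitem{Santos13} F.~Santos, Recent progress on the combinatorial diameter of polytopes and simplicial complexes, \emph{TOP} 21 (2013), 426--460.

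\bibitem{Todd80} M.~J. Todd, The monotonic bounded Hirsch conjecture is false for dimension at least 4, \emph{Math. Oper. Res.} 5 (1980), 599--601.

\end{thebibliography}
\end{document}
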